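# Optimal Local Orders of Hyperplane Projection Methods for Systems of Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The Newton method of Solodov and Svaiter solves monotone equations by projecting each iterate onto a hyperplane which separates it from the solution set. Its local order is 3/2 rather than 2. We ask whether this loss is necessary. We consider all deterministic methods, with unlimited memory, which evaluate the Jacobian at the iterates, evaluate the mapping along one backtracking ray per iteration, and move towards one of the resulting hyperplanes. In dimension at least two, a method which never crosses the hyperplane has R-order at most 3/2 on some strongly monotone system with Lipschitz continuous Jacobian. An arbitrarily small bound on over-relaxation is enough to remove this barrier. We give an algorithm which is Fejér monotone and globally convergent on every solvable continuous monotone system, and is Q-quadratically convergent under a local error bound and local Lipschitz continuity of the Jacobian. Eventually it uses one Jacobian, three inexact solves with the same matrix, and two function values per iteration. Order 2 is optimal for bounded relaxation. When derivatives up to order $p-1$ are available and Lipschitz continuous, the two optimal orders at a nonsingular solution are $(p+1)/2$ and $p$.

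**Key Words** monotone equations, Newton method, relaxed projection, Fejér monotonicity, error bound, optimal order of convergence.

## 1 INTRODUCTION

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, and suppose that the system

$$F(x)=0 \tag{1.1}$$

has a nonempty solution set $S$. This set is closed and convex. For every $y\in\mathbb R^n$ it lies in

$$H(y):=\{x\mid \langle F(y),x-y\rangle\le 0\}.$$

Write $P_C$ for the orthogonal projection onto $C$. For $\lambda_k\in[0,2]$, the step

$$x^{k+1}=x^k+\lambda_k\big(P_{H(y^k)}x^k-x^k\big) \tag{1.2}$$

does not increase the distance to any solution. This property, Fejér monotonicity, allows one to prove convergence of the whole sequence without regularity conditions.

Solodov and Svaiter [8] took $\lambda_k=1$ and obtained $y^k$ from a regularized Newton step. We recall their method with a choice of parameters suggested in their paper,

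$$\mu_k=\max\{\|F(x^k)\|,\|F(x^k)\|^{1/2}\},\qquad \eta_k=\min\{1/2,\|F(x^k)\|^{1/2}\}. \tag{1.3}$$

Positive semidefinite matrices are not assumed to be symmetric.

**Algorithm 1.1** [8] *Fix $\beta,\gamma\in(0,1)$. Given $x^k\notin S$ and a positive semidefinite matrix $G_k$, proceed as follows.*

**Newton step.** *Find $d^k$ with $\|(G_k+\mu_kI)d^k+F(x^k)\|\le\eta_k\mu_k\|d^k\|$.*

**Linesearch step.** *Let $y^k$ be the first of the points $x^k+\beta^md^k$, $m=0,1,\dots$, for which $-\langle F(y^k),d^k\rangle\ge\gamma(1-\eta_k)\mu_k\|d^k\|^2$.*

**Projection step.** *Set $x^{k+1}=P_{H(y^k)}x^k$.*

By [8, Theorem 2.1], the linesearch is finite, and if $\{G_k\}$ is bounded, the iterates terminate at or converge to a solution. By [8, Theorem 2.2], the Q-order is at least 3/2 if $G_k=\nabla F(x^k)$ and the Jacobian is nonsingular and Lipschitz continuous near the solution.

The exponent 3/2 calls for an explanation. Newton's method has order 2 with less information. With the same three evaluations $F(x^k)$, $\nabla F(x^k)$, $F(y^k)$, two Newton steps sharing one Jacobian have order 3 [12]. Is the loss caused by the parameters, by the choice of the trial point, or by the step (1.2) itself?

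Later work appears to leave this question open. Zhou and Toh [17] retained superlinear convergence with a local error bound in place of nonsingularity. The exponent 3/2, and $(p+1)/2$ for methods of order $p$, reappears in the local estimates for the optimistic and dual extrapolation methods of [3, 5]. Quadratic convergence under an error bound is known for Levenberg–Marquardt and regularized Newton methods globalized by a merit function [15, 2]. Other methods recover the speed of the underlying direction by omitting the projection when the residual decreases sufficiently [14, 11]. Neither device guarantees Fejér monotonicity. Global complexity, studied in [6] and recently settled in high dimension [4, 16], is a separate issue. We are not aware of a Fejér monotone method for (1.1) with these three evaluations and order above 3/2, or of a lower bound for steps of the form (1.2).

We answer the question for deterministic methods which evaluate derivatives only at the iterates, choose $y^k$ on one backtracking ray, and use (1.2) with $0\le\lambda_k\le\bar\lambda$. The ray is arbitrary and all past information may be used (Definition 3.1). For $n\ge2$ and strongly monotone systems with Lipschitz continuous Jacobian, there are three regimes.

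- If $\bar\lambda<1$, convergence is at best linear. This is immediate, since $\|x^{k+1}-x^k\|\le\bar\lambda\operatorname{dist}(x^k,S)$.
- If $\bar\lambda=1$, the best order that can be guaranteed is 3/2 (Theorem 3.1). Thus Algorithm 1.1 is optimal, and no other direction, parameter rule or use of memory improves its worst-case order.
- If $1<\bar\lambda<\infty$, the best order is 2 (Theorems 2.2 and 3.2).

The algorithm which attains order 2 keeps the global properties and the linear-solver tolerance of Algorithm 1.1. For its quadratic rate, a local error bound can replace strong monotonicity, so solutions need not be isolated. We also determine the corresponding orders for methods using higher derivatives.

## 2 THE RELAXED ALGORITHM AND ITS CONVERGENCE

We begin with an informal explanation. Let $\bar x$ be a solution with nonsingular Jacobian $A$, and put $u=x-\bar x$, $r=\|u\|$. A step from $x$ along $-F(y)$ can reach $\bar x$ only if $F(y)$ is parallel to $u$. Hence one wants $y\approx\bar x+tA^{-1}u$ for some $t>0$. Linearization at $x$ locates such a point up to $O(r^2)$, so

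$$F(y)=tu+O(r^2).$$

Projection now makes two errors. The inaccurate direction contributes $O(r^2/t)$, and the hyperplane falls short of $\bar x$ by $O(tr)$. Balancing them gives $r^{3/2}$.

The second error, however, is predictable. The point $x-F(y)/t$ equals $\bar x+O(r^2/t)$, and for small $t$ it is only a slightly relaxed projection. We therefore keep $t$ away from zero and aim at the trial point

$$y\approx x-A^{-1}F(x)+tA^{-2}F(x).$$

We first state the algorithm for an arbitrary trial rule. Its acceptance test is a form of the relative error criterion of [9], and the update $x-F(y)/t$ is the extragradient step of [10]. What is new is the choice of $(y,t)$.

**Algorithm 2.1** *Fix $x^0\in\mathbb R^n$, $\beta,\gamma\in(0,1)$, $\sigma\in(0,1/3]$ and $\tau>0$. For $k=0,1,\dots$, stop if $F(x^k)=0$, and otherwise proceed as follows.*

**Trial step.** *Choose a positive semidefinite matrix $G_k$, a point $y^k$ and a number $t_k\in(0,\tau]$.*

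**Relaxed projection step.** *If*

$$\|F(y^k)+t_k(y^k-x^k)\|<\sigma\|F(y^k)\|, \tag{2.1}$$

*set $x^{k+1}=x^k-F(y^k)/t_k$.*

**Safeguard step.** *If (2.1) fails, compute a new $y^k$ and the point $x^{k+1}$ by Algorithm 1.1.*

For comparison we also consider the *exact version*, which sets $x^{k+1}=P_{H(y^k)}x^k$ when (2.1) holds. The *null trial* is $y^k=x^k$, $t_k=\tau$. It always leads to the safeguard step.

Our main trial rule is the following.

**Newton rule.** *With the parameters (1.3) and $d_0=-F(x^k)$, find $d_1,d_2,d_3$ such that*

$$\|(G_k+\mu_kI)d_i-d_{i-1}\|\le\eta_k\mu_k\|d_i\|,\qquad i=1,2,3. \tag{2.2}$$

*Put $a=d_1+\mu_kd_2$ and $b=d_2+2\mu_kd_3$. If either vector is zero, use the null trial. Otherwise set*

$$t_k=\min\Big\{\tau,\frac{\sigma\|a\|}{2\|b\|}\Big\},\qquad y^k=x^k+a-t_kb. \tag{2.3}$$

All three systems have the matrix of Algorithm 1.1, so one factorization suffices, and $d_1$ can serve as the direction in the safeguard step. The terms containing $\mu_k$ in $a$ and $b$ cancel the leading effect of regularization. Corrections of this kind are familiar from iterated Tikhonov regularization and from [2].

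**Lemma 2.1** *Every step of either version of Algorithm 2.1 has the form (1.2) with*

$$\frac1{1+\sigma}\le\lambda_k\le\frac1{1-\sigma}.$$

*Moreover, for every $z\in S$,*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\tfrac13\|x^{k+1}-x^k\|^2. \tag{2.4}$$

**Proof.** Suppose that (2.1) holds, and put $s=-F(y^k)/t_k\neq0$. Then $\|y^k-x^k-s\|<\sigma\|s\|$, so

$$\alpha:=\frac{\langle s,y^k-x^k\rangle}{\|s\|^2}\in[1-\sigma,1+\sigma].$$

In particular $x^k\notin H(y^k)$, and $P_{H(y^k)}x^k-x^k=\alpha s$. The relaxed step therefore has $\lambda_k=1/\alpha$. All other steps have $\lambda_k=1$.

Let $e=x^{k+1}-x^k$. Since $z\in H(y^k)$, we have $\langle e,P_{H(y^k)}x^k-z\rangle\le0$, that is, $\langle e,x^k-z\rangle\le-\|e\|^2/\lambda_k$. Hence

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-(2/\lambda_k-1)\|e\|^2,$$

and (2.4) follows from $\lambda_k\le3/2$. ∎

**Theorem 2.1** *Let $F$ be continuous and monotone with $S\ne\emptyset$, and let $\{G_k\}$ be bounded. For any trial rule, either version of Algorithm 2.1 terminates at a solution or generates a Fejér monotone sequence converging to a solution.*

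**Proof.** Suppose that the sequence is infinite. By (2.4), it is Fejér monotone and bounded, and $x^{k+1}-x^k\to0$. If (2.1) holds only finitely often, a tail of the sequence is generated by Algorithm 1.1, and [8, Theorem 2.1] applies.

Otherwise, consider the indices at which (2.1) holds, and let $s^k=-F(y^k)/t_k$. In both versions $\|x^{k+1}-x^k\|\ge(1-\sigma)\|s^k\|$. Along these indices, therefore,

$$\|F(y^k)\|\le\tau\|s^k\|\to0,\qquad \|y^k-x^k\|\le(1+\sigma)\|s^k\|\to0.$$

By continuity, $\{x^k\}$ has an accumulation point in $S$. Applying (2.4) to this point gives convergence of the whole sequence. ∎

We now establish the quadratic rate.

**Theorem 2.2** *Under the assumptions of Theorem 2.1, let the relaxed version of Algorithm 2.1 with the Newton rule generate an infinite sequence with limit $\bar x$. Suppose that, on a neighbourhood of $\bar x$, the Jacobian exists and is Lipschitz continuous, and*

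$$\|F(x)\|\ge\kappa\operatorname{dist}(x,S) \tag{2.5}$$

*for some $\kappa>0$. Suppose also that $\|G_k-\nabla F(x^k)\|=O(\|F(x^k)\|)$. Then (2.1) holds for all large $k$, and*

$$\|x^{k+1}-P_Sx^k\|=O\big(\operatorname{dist}(x^k,S)^2\big). \tag{2.6}$$

*In particular, $\{x^k\}$ converges to $\bar x$ Q-quadratically.*

**Proof.** Take $k$ large and drop the index. Put

$$z=P_Sx,\qquad u=x-z,\qquad r=\|u\|,\qquad A=\nabla F(z),\qquad K=\ker A.$$

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $K^\perp$ and $K$. All constants below are independent of $k$.

We first describe $A$. It is positive semidefinite, so $Av=0$ implies $(A+A^\top)v=0$ and then $A^\top v=0$. Thus the range of $A$ is $K^\perp$, and $A$ commutes with $\Pi$. Since $F$ vanishes on the convex set $S$, we have $S\subset z+K$. Applying (2.5) at $z+sv$ and letting $s\downarrow0$ gives $\|Av\|\ge\kappa\|\Pi v\|$. Consequently,

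$$\|(A+\mu I)v\|\ge\|Av\|\ge\kappa\|v\|\qquad(v\in K^\perp). \tag{2.7}$$

For $v\in K$, (2.5) gives $\operatorname{dist}(z+sv,S)=O(s^2)$. Since $\langle u,z'-z\rangle\le0$ for all $z'\in S$, it follows that $\langle u,v\rangle\le0$. The same holds for $-v$, so $u\in K^\perp$.

Next we estimate the vectors $d_i$. The residual $\|F(x)\|$ lies between two positive multiples of $r$, so $\mu=\eta$ lies between two positive multiples of $r^{1/2}$. By (2.2) and $\|G-A\|=O(r)$,

$$(A+\mu I)d_i=d_{i-1}+g_i,\qquad \|g_i\|\le Cr\|d_i\|. \tag{2.8}$$

Projecting this equation and using (2.7), we get

$$\kappa\|\Pi d_i\|\le\|\Pi d_{i-1}\|+Cr\|d_i\|,\qquad
\mu\|\Pi'd_i\|\le\|\Pi'd_{i-1}\|+Cr\|d_i\|.$$

Since $r\to0$ and $r/\mu\to0$, these inequalities also give

$$\|d_i\|\le2\|\Pi d_{i-1}\|/\kappa+2\|\Pi'd_{i-1}\|/\mu.$$

Now $d_0=-Au+O(r^2)$, so $\Pi d_0=O(r)$ and $\Pi'd_0=O(r^2)$. The last three inequalities yield, in turn,

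$$d_1=O(r),\quad \Pi'd_1=O(r^{3/2}),\quad d_2=O(r),\quad d_3=O(r^{1/2}),\quad \Pi d_3=O(r).$$

In particular, $g_1$, $g_2$ and $\mu g_3$ are $O(r^2)$, while $b=O(r)$ and $\Pi'a=O(r^{3/2})$.

By (2.8),

$$Aa=d_0-\mu^2d_2+g_1+\mu g_2=-Au+O(r^2). \tag{2.9}$$

Together with (2.7) and $u\in K^\perp$, this gives

$$\Pi a=-u+O(r^2),\qquad a=-u+O(r^{3/2}). \tag{2.10}$$

Since $Ab\in K^\perp$, (2.8) also gives

$$Ab=\Pi\big(a-2\mu^2d_3+g_2+2\mu g_3\big)=-u+O(r^2). \tag{2.11}$$

By (2.3), (2.10) and $b=O(r)$, the number $t$ is bounded away from zero, and $y-z=u+a-tb=O(r)$. Hence (2.9) and (2.11) imply

$$F(y)=A(u+a-tb)+O(r^2)=tu+O(r^2). \tag{2.12}$$

Therefore $\|F(y)/t\|=(1+o(1))r$, whereas

$$\|F(y)/t+y-x\|\le t\|b\|+O(r^{3/2})\le(\sigma/2+o(1))r.$$

So (2.1) holds, and (2.12) gives $x-F(y)/t=z+O(r^2)$, which is (2.6).

Finally, Fejér monotonicity gives $\|\bar x-z\|\le\|x^{k+1}-z\|$. Thus $\|x^{k+1}-\bar x\|=O(r^2)$, and $r\le\|x^k-\bar x\|$. ∎

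**Remark.** The parameter $\sigma$ affects the constant in (2.6) but not the order. By Lemma 2.1, quadratic convergence is therefore possible with all $\lambda_k$ in any prescribed neighbourhood of 1.

The same idea applies to higher derivatives. Let $p\ge2$ be an integer, let $F\in C^{p-1}$, and take $G_k=\nabla F(x^k)$.

**Taylor rule.** *If $G_k$ is singular, use the null trial. Otherwise let $T_k(s)$ be the Taylor polynomial of degree $p-1$ of $s\mapsto F(x^k+s)$ at zero. For $v\in\mathbb R^n$, let $\Psi_k(v)$ be the result of $p-1$ steps*

$$s\leftarrow s-G_k^{-1}(T_k(s)-v),$$

*starting from $s=0$. Given $t_k$, set $y^k=x^k+\Psi_k(-t_k\Psi_k(0))$.*

**Theorem 2.3** *Let $F\in C^{p-1}$ be monotone. Suppose that $F(\bar x)=0$, that $\nabla F(\bar x)$ is nonsingular, and that $D^{p-1}F$ is Lipschitz continuous near $\bar x$. Run Algorithm 2.1 with the Taylor rule in one of the following ways:*

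*(a) the relaxed version, with $t_k=\min\{\tau,\sigma/(2\|G_k^{-1}\|)\}$;*

*(b) the exact version, with $t_k=\min\{\tau,\|F(x^k)\|^{(p-1)/2}\}$.*

*Unless the algorithm terminates, (2.1) holds for all large $k$, and $x^k\to\bar x$ with Q-order at least $p$ in case (a) and at least $(p+1)/2$ in case (b).*

**Proof.** The point $\bar x$ is isolated in the convex set $S$, so it is the only solution. By (2.4) the iterates, and hence the matrices $G_k$, are bounded. Theorem 2.1 gives $x^k\to\bar x$. Take $k$ large, drop the index, and put $u=x-\bar x$, $r=\|u\|$.

Let $v=O(r)$. The initial residual $T(0)-v$ is $O(r)$. Since $\nabla T(s)-G=O(\|s\|)$, each step defining $\Psi(v)$ has length $O(r)$ and multiplies the norm of the residual by $O(r)$. Together with Taylor's theorem, this gives

$$\Psi(v)=O(r),\qquad F(x+\Psi(v))=v+O(r^p).$$

For $x'=\bar x+O(r)$ we have $\|F(x')-G(x'-\bar x)\|=O(r)\|x'-\bar x\|$, and so

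$$\|x'-\bar x\|\le(1+o(1))\|G^{-1}\|\|F(x')\|.$$

It follows that $\Psi(0)=-u+O(r^p)$, and then that $F(y)/t=u+O(r^p/t)$. In both cases $r^p/t=o(r)$. Hence $\|F(y)/t\|=(1+o(1))r$ and

$$\|y-\bar x\|\le(1+o(1))t\|G^{-1}\|r,\qquad e:=F(y)/t+y-x=y-\bar x+O(r^p/t).$$

In case (a), $t$ is bounded away from zero and $\|e\|\le(\sigma/2+o(1))r$. Thus (2.1) holds and $x-F(y)/t=\bar x+O(r^p)$.

In case (b), both $y-\bar x$ and $e$ are $O(r^{(p+1)/2})$, so again (2.1) holds. The projection of $x+e=y+F(y)/t$ onto $H(y)$ is $y$. By nonexpansiveness, $\|P_{H(y)}x-y\|\le\|e\|$, which proves the assertion. ∎

## 3 OPTIMALITY OF THE CONVERGENCE ORDERS

Fix integers $n,p\ge2$ and a number $\beta\in(0,1)$. Newton-type methods correspond to $p=2$. Put

$$Y(x,d):=\{x\}\cup\{x+\beta^md\mid m=0,1,\dots\},\qquad c:=\frac{1-\beta}{1+\beta}.$$

**Definition 3.1** *A hyperplane method with relaxation bound $\bar\lambda$ performs iteration $k$ as follows.*

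1. *It receives $F(x^k),\dots,D^{p-1}F(x^k)$ and chooses $d^k\in\mathbb R^n$.*
2. *It receives the values of $F$ on $Y_k:=Y(x^k,d^k)$.*
3. *It chooses $y^k\in Y_k$ and $\lambda_k\in[0,\bar\lambda]$, and defines $x^{k+1}$ by (1.2).*

*Each choice is an arbitrary deterministic function of all information received so far.*

Since $d^k$ is unrestricted, any single trial point is allowed. Algorithm 1.1 belongs to this class with $\bar\lambda=1$, whatever deterministic rules based on this information select its matrices, parameters and inexact solutions. Algorithm 2.1 with either trial rule belongs to it with $\bar\lambda=1/(1-\sigma)$, and its exact version with $\bar\lambda=1$. Here we count a rejected trial as a separate iteration with $\lambda_k=0$. In Theorems 2.2 and 2.3 there are only finitely many such iterations.

For $0<\varepsilon\le1/100$, let $\mathcal F_p(\varepsilon)$ consist of the mappings $F\in C^{p-1}(\mathbb R^n,\mathbb R^n)$ such that $\|\nabla F-I\|\le\varepsilon$ everywhere and $D^{p-1}F$ is $\varepsilon$-Lipschitz. Each such mapping is strongly monotone and has a unique zero.

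We construct a difficult mapping while the method runs, by perturbations which preserve all information already given. This principle is classical in the study of maximal order [1, 13] and of oracle complexity [7]. Here it must be combined with the geometry of (1.2), because the information alone permits a higher order.

**Lemma 3.1** *Let $F\in\mathcal F_p(\varepsilon)$ have the zero $z$, and let $x^+=x+\lambda(P_{H(y)}x-x)$ with $\lambda\ge0$. Let $z'\ne x$ be any point.*

*(i) If $\|y-z\|\ge2\|x-z\|$, then $x^+=x$. If $\lambda\le1$, then*

$$\|x^+-z\|\ge\min\{\|x-z\|,\|y-z\|/2\}.$$

*(ii) If $F(y)\neq0$, then*

$$\|x^+-z'\|\ge\|x-z'\|\,\frac{\operatorname{dist}(F(y),\mathbb R(x-z'))}{\|F(y)\|}.$$

*(iii) At most one point of $Y(x,d)$ is at distance less than $c\|x-z'\|$ from $z'$.*

*(iv) Given $m$ lines in $\mathbb R^n$ and $\delta>0$, there is a vector $v$ with $\|v\|\le4m\delta$ whose distance from each line is at least $3\delta$.*

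**Proof.** (i) From $\|F(y)-(y-z)\|\le\varepsilon\|y-z\|$ we obtain

$$\langle F(y),y-z\rangle\ge\tfrac12\|F(y)\|\|y-z\|.$$

If $x\in H(y)$, then $x^+=x$. Otherwise, adding $\langle F(y),x-y\rangle>0$ to this inequality shows that $\|x-z\|>\|y-z\|/2$. If also $\lambda\le1$, then $\langle F(y),x^+-y\rangle\ge0$, and the same addition gives $\|x^+-z\|\ge\|y-z\|/2$.

(ii) The right-hand side is the distance from $z'$ to the line $x+\mathbb RF(y)$, which contains $x^+$.

(iii) For two such points, the ratio of the smaller to the larger distance from $x$ would exceed $(1-c)/(1+c)=\beta$. This is impossible in $Y(x,d)$.

(iv) Take a two-dimensional disc of radius $4m\delta$ centred at the origin. Its points within distance $3\delta$ of a given line lie in a strip of width $6\delta$. The $m$ strips cover an area of at most $48m^2\delta^2$ in the disc, whose area is $16\pi m^2\delta^2$. ∎

Parts (i) and (ii) express the two errors described at the start of Section 2. The remaining difficulty is memory. A method may place trial points very close to the solution, accept poor steps, and use the resulting secant information later. We show that the poor steps then leave enough room for a perturbation which offsets this information.

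**Theorem 3.1** *Let $n,p\ge2$ and $q=(p+1)/2$. For every hyperplane method with $\bar\lambda=1$, every $x^0$ and every $\varepsilon\in(0,1/100]$, there exist $F\in\mathcal F_p(\varepsilon)$ and $\theta\in(0,1)$ such that the zero $\bar x$ of $F$ satisfies $\|x^0-\bar x\|\le\varepsilon$ and*

$$\|x^k-\bar x\|\ge\theta^{\,q^k}\qquad\text{for all }k\ge0.$$

*In particular, the R-order is at most $(p+1)/2$.*

**Proof.** Fix a smooth function $\chi$ equal to 1 on the closed ball of radius $1/2$ and to 0 outside the open unit ball. Take a large constant $\Lambda\ge8/c$, and then a small $\rho_0>0$. Define

$$\delta_k=\rho_k^p/\Lambda,\qquad \rho_{k+1}=\rho_k^q/\Lambda,\qquad\text{so that}\qquad \rho_k\delta_k=\Lambda\rho_{k+1}^2. \tag{3.1}$$

Because $1<q<p<q^2$, the ratios

$$\rho_{k+1}/\rho_k,\qquad \delta_k/\rho_{k+1},\qquad \rho_{k+2}/\delta_k \tag{3.2}$$

tend to zero uniformly in $k$ as $\rho_0\to0$. We take $\rho_0$ small enough for the finitely many comparisons based on (3.2) below.

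Start with $F_{-1}(x)=x-z_{-1}$, where $\|x^0-z_{-1}\|=\varepsilon/2$. At stage $k\ge0$ we have a smooth mapping $F_{k-1}\in\mathcal F_p(\varepsilon)$ with zero $z_{k-1}$. We report its value and derivatives at $x^k$, and the method chooses $Y_k$. Let $w_k$ be a point of this compact set nearest to $z_{k-1}$. Let $L_k$ be a line containing $w_k$ and, if $k\ge1$, also $w_{k-1}$. We then define

$$F_k=F_{k-1}-\varphi_kv_k,$$

with a scalar function $\varphi_k$ and a vector $v_k$ specified below. We report the values of $F_k$ on $Y_k$, and the method produces $x^{k+1}$.

Let $z_k$ be the zero of $F_k$, and put

$$r_k=\|x^k-z_{k-1}\|,\qquad h_k=\|w_k-z_k\|.$$

We have $r_0\ge\rho_0$. We shall ensure inductively that

$$\|z_k-z_{k-1}\|\le9\delta_k,\qquad h_k\ge\operatorname{dist}(z_k,L_k)\ge2\delta_k, \tag{3.3}$$

$$r_{k+1}\ge\frac c4\,\frac{r_k\delta_k}{h_k}\qquad\text{if }h_k<2\rho_{k+1}, \tag{3.4}$$

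$$r_{k+1}\ge\rho_{k+1}. \tag{3.5}$$

Assume these relations for the stages before $k$.

*Location of the earlier queries.* Let $j<k$. By (3.2) and (3.3),

$$\|z_{k-1}-z_{j-1}\|\le10\delta_j,\qquad \|z_{k-1}-z_j\|\le10\delta_{j+1}.$$

By Lemma 3.1(iii), the point $x^j$ and all points of $Y_j\setminus\{w_j\}$ are at distance at least $c\rho_j$ from $z_{j-1}$. Their distance from $z_{k-1}$ is therefore at least $c\rho_j/2\ge\rho_{k-1}/\Lambda$. Moreover,

$$\|w_j-z_{k-1}\|\ge h_j/2\ge\delta_j, \tag{3.6}$$

and $\delta_j\ge\rho_{k-1}$ when $j\le k-3$. Thus, for $k\ge1$, the open ball $B(z_{k-1},\rho_{k-1}/\Lambda)$ contains no earlier iterate, and no earlier trial point except possibly $w_{k-1}$ and $w_{k-2}$.

*Choice of $\varphi_k$.* We find a radius $R_k$ and an affine function $\ell_k$ such that

$$\rho_k\le R_k\le r_k,\qquad R_k\le\rho_{k-1}/\Lambda\ \ (k\ge1),\qquad
\ell_k(z_{k-1})=1,\qquad \|\nabla\ell_k\|\le R_k/\rho_k^2, \tag{3.7}$$

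and such that $\ell_k$ vanishes at those of $w_{k-1},w_{k-2}$ which lie in $B(z_{k-1},R_k)$. There are three cases.

*Case 1: $k=0$ or $h_{k-1}\ge2\rho_k$.* Take $R_k=\rho_k$ and $\ell_k\equiv1$. Neither point lies in the ball, by (3.6) and $\delta_{k-2}\ge\rho_k$.

*Case 2: $h_{k-1}<2\rho_k$, and either $k=1$ or $h_{k-1}h_{k-2}\ge4\rho_k^2$.* Take $R_k=2\rho_k^2/h_{k-1}$. By (3.1), (3.3) and (3.4),

$$\rho_k\le R_k\le\frac{\rho_k^2}{\delta_{k-1}}=\frac{\rho_{k-1}}\Lambda,\qquad
r_k\ge\frac{c\Lambda}4\,\frac{\rho_k^2}{h_{k-1}}\ge R_k.$$

If $k\ge2$, then $R_k\le h_{k-2}/2$, so $w_{k-2}$ is outside the ball by (3.6). Choose $\ell_k$ with $\ell_k(z_{k-1})=1$, $\ell_k(w_{k-1})=0$ and $\|\nabla\ell_k\|=1/h_{k-1}$. Then (3.7) holds.

*Case 3: $k\ge2$, $h_{k-1}<2\rho_k$ and $h_{k-1}h_{k-2}<4\rho_k^2$.* By (3.3) and (3.1),

$$h_{k-2}<2\rho_k^2/\delta_{k-1}<2\rho_{k-1}.$$

Hence (3.4) applies to both preceding stages, and

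$$r_k\ge\Big(\frac c4\Big)^2\frac{\rho_{k-2}\delta_{k-2}\delta_{k-1}}{4\rho_k^2}
=\Big(\frac{c\Lambda}8\Big)^2\rho_{k-1}\ge\rho_{k-1}.$$

Take $R_k=\rho_{k-1}/\Lambda$. Choose $\ell_k$ equal to 1 at $z_{k-1}$ and to 0 on $L_{k-1}$, with

$$\|\nabla\ell_k\|=\frac1{\operatorname{dist}(z_{k-1},L_{k-1})}\le\frac1{\delta_{k-1}}=\frac{R_k}{\rho_k^2}.$$

This function vanishes at both points, and (3.7) holds again.

In every case, set

$$\varphi_k(x)=\ell_k(x)\,\chi\big((x-z_{k-1})/R_k\big).$$

It vanishes on $Y_0,\dots,Y_{k-1}$, and it vanishes with all its derivatives at $x^0,\dots,x^k$. Thus $F_k$ agrees with everything reported so far.

*Choice of $v_k$.* Apply Lemma 3.1(iv) to the lines $L_k-z_{k-1}$ and $F_{k-1}(w_k)+\mathbb R(x^k-z_{k-1})$. We obtain $v_k$ with $\|v_k\|\le8\delta_k$ and

$$\operatorname{dist}(z_{k-1}+v_k,L_k)\ge3\delta_k,\qquad
\operatorname{dist}\big(F_{k-1}(w_k)-v_k,\mathbb R(x^k-z_{k-1})\big)\ge3\delta_k. \tag{3.8}$$

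By (3.7), $|\ell_k|\le2R_k^2/\rho_k^2$ on the support of $\varphi_k$. The product rule, (3.1) and $\rho_k\le R_k$ give

$$\|D^j(\varphi_kv_k)\|\le C_0\rho_k^{p-2}R_k^{2-j}/\Lambda\le C_0R_k^{p-j}/\Lambda,\qquad0\le j\le p, \tag{3.9}$$

where $C_0$ depends only on $\chi$ and $p$.

Since $\ell_k$ is affine and $p\ge2$, the derivative $D^p\varphi_k$ is supported in the shell $R_k/2\le\|x-z_{k-1}\|\le R_k$. These shells are disjoint. Indeed, for $j<k$ the support of $\varphi_k$ lies within distance $\rho_j/\Lambda+10\delta_j<R_j/2$ of $z_{j-1}$. Also $\sum_jR_j\le1$ for small $\rho_0$. Taking $\Lambda\ge C_0/\varepsilon$, we conclude from (3.9) that $F_k\in\mathcal F_p(\varepsilon)$.

*Verification of (3.3)–(3.5).* For $k\ge1$, (3.7) gives $\|\nabla\ell_k\|\le1/\delta_{k-1}$, while $\ell_0\equiv1$. By (3.2), therefore,

$$|\varphi_k(x)-1|\le\varepsilon\qquad\text{if }\|x-z_{k-1}\|\le3\rho_{k+1}. \tag{3.10}$$

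It follows that $\|F_k(z_{k-1}+v_k)\|\le2\varepsilon\|v_k\|$. Strong monotonicity gives $\|z_k-z_{k-1}-v_k\|\le\delta_k$, which with (3.8) proves (3.3). In particular $\|x^k-z_k\|\ge r_k/2$.

If $y^k\ne w_k$, then $\|y^k-z_k\|\ge cr_k-9\delta_k\ge cr_k/2$. Lemma 3.1(i) gives $r_{k+1}\ge cr_k/4$, which implies (3.4) and (3.5).

If $y^k=w_k$ and $h_k\ge2\rho_{k+1}$, Lemma 3.1(i) gives (3.5), and (3.4) is vacuous.

Finally, let $y^k=w_k$ and $h_k<2\rho_{k+1}$. Then (3.10) applies at $w_k$, and (3.8) gives

$$\operatorname{dist}\big(F_k(w_k),\mathbb R(x^k-z_{k-1})\big)\ge(3-8\varepsilon)\delta_k.$$

Since $\|F_k(w_k)\|\le(1+\varepsilon)h_k$, Lemma 3.1(ii) yields $\|x^{k+1}-z_{k-1}\|\ge2r_k\delta_k/h_k$. By (3.2) we have $r_k/h_k\ge9$. Hence

$$r_{k+1}\ge\frac{2r_k\delta_k}{h_k}-9\delta_k\ge\frac{r_k\delta_k}{h_k}\ge\frac\Lambda2\rho_{k+1}.$$

This proves (3.4) and (3.5), and completes the induction.

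*Passage to the limit.* By (3.9), the series $\sum_k\varphi_kv_k$ converges uniformly together with its derivatives up to order $p-1$. Thus $F=\lim F_k$ belongs to $\mathcal F_p(\varepsilon)$, and its zero is $\bar x=\lim z_k$. It agrees with all the reported information, so the method applied to $F$ generates the sequence constructed above. We have $\|x^0-\bar x\|\le\varepsilon/2+10\delta_0\le\varepsilon$ and

$$\|x^k-\bar x\|\ge r_k-10\delta_k\ge\rho_k/2.$$

Solving the recursion (3.1) gives the assertion with $\theta=\tfrac12\rho_0\Lambda^{-1/(q-1)}$. ∎

We next show that larger relaxation brings no further gain.

**Theorem 3.2** *Let $n,p\ge2$ and $1\le\bar\lambda<\infty$. For every hyperplane method with relaxation bound $\bar\lambda$, the conclusion of Theorem 3.1 holds with $q=p$.*

**Proof.** Choose an integer $N$, depending only on $\beta$ and $\bar\lambda$, such that for all $x,d$ and $r>0$ at most $N$ points $y\in Y(x,d)$ satisfy

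$$r/(4\bar\lambda)\le\|y-x\|\le5r. \tag{3.11}$$

Put $M=4(N+2)$. Decreasing $\varepsilon$ if necessary, assume that $2\varepsilon M\le1$. Take a large $\Lambda\ge\max\{M+1,1/c\}$, then a small $\rho_0$, and define

$$\delta_k=\rho_k^p/\Lambda,\qquad\rho_{k+1}=\delta_k/\Lambda.$$

Keep the initial mapping, the order of events and the notation $F_k,z_k,w_k,r_k$ of the preceding proof. The induction hypothesis is now that $x^k$ and all points of $Y_0,\dots,Y_{k-1}$ are at distance at least $\Lambda\rho_k$ from $z_{k-1}$.

Let $R_k=\rho_k$ if $\|w_k-z_{k-1}\|\le\rho_k/2$, and let $R_k=\rho_k/2$ otherwise. Put $\varphi_k(x)=\chi((x-z_{k-1})/R_k)$. This choice preserves the earlier information. By Lemma 3.1(iii), $\varphi_k$ vanishes on $Y_k$, except that $\varphi_k(w_k)=1$ when $R_k=\rho_k$.

By Lemma 3.1(iv), choose $v_k$ with $\|v_k\|\le M\delta_k$ at distance at least $3\delta_k$ from each of the following lines:

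- one line through $w_k-z_{k-1}$;
- the line $F_{k-1}(w_k)+\mathbb R(x^k-z_{k-1})$;
- the lines $x^k-z_{k-1}+\mathbb RF_{k-1}(y)$, for those $y\in Y_k$ with $\varphi_k(y)=0$ which satisfy (3.11) with $x=x^k$, $r=r_k$.

Set $F_k=F_{k-1}-\varphi_kv_k$. The final bound in (3.9) holds with a constant depending also on $M$, and the shells are again disjoint. So $F_k\in\mathcal F_p(\varepsilon)$ for large $\Lambda$. Since $\varphi_k(z_{k-1}+v_k)=1$, we have

$$\|z_k-z_{k-1}-v_k\|\le2\varepsilon\|v_k\|\le\delta_k,\qquad\|z_k-z_{k-1}\|\le(M+1)\delta_k.$$

The first line in the list ensures $\|w_k-z_k\|\ge2\delta_k$. All other points of $Y_0,\dots,Y_k$ are at distance at least $\rho_k-(M+1)\delta_k\ge\delta_k$ from $z_k$. As $\delta_k=\Lambda\rho_{k+1}$, it remains to prove that $r_{k+1}\ge\delta_k$.

If $\|y^k-x^k\|<r_k/(4\bar\lambda)$, the step has length at most $r_k/4$. If $\|y^k-x^k\|>5r_k$, the step is zero by Lemma 3.1(i). In both cases $r_{k+1}\ge r_k/2\ge\delta_k$.

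Suppose now that (3.11) holds. If $\varphi_k(y^k)=0$, then $x^{k+1}-z_{k-1}$ lies on a line of the third kind, so $r_{k+1}\ge2\delta_k$. Otherwise $y^k=w_k$, and $F_k(w_k)=F_{k-1}(w_k)-v_k$ has norm at most $\rho_k$. The second line in the list and Lemma 3.1(ii) give

$$\|x^{k+1}-z_{k-1}\|\ge3r_k\delta_k/\rho_k\ge3\Lambda\delta_k.$$

Hence $r_{k+1}\ge(3\Lambda-M-1)\delta_k\ge\delta_k$.

Passing to the limit as before, we obtain $\|x^0-\bar x\|\le\varepsilon$ and

$$\|x^k-\bar x\|\ge\Lambda\rho_k-(M+2)\delta_k\ge\rho_k.$$

Since $\rho_{k+1}=\rho_k^p/\Lambda^2$, the assertion holds with $\theta=\rho_0\Lambda^{-2/(p-1)}$. ∎

**Remark.** Every mapping in $\mathcal F_p(\varepsilon)$ satisfies the assumptions of Theorem 2.3, so both bounds are attained. For $p=2$ they are attained by Algorithm 1.1 and by Algorithm 2.1 with the Newton rule, respectively. None of these algorithms needs memory.

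## 4 CONCLUDING REMARKS

For $n\ge2$ and Lipschitz continuous Jacobians, the order 3/2 of Solodov and Svaiter is optimal among the methods of Definition 3.1 which do not cross the separating hyperplane. Fejér monotonicity is not the cause of the loss. A different trial point and a slightly relaxed projection give quadratic convergence under a local error bound, with the same global guarantees and, eventually, the same evaluations.

The lower bounds do not cover randomized methods, derivatives evaluated away from the iterates, further trial points off the ray, or projections onto several halfspaces. The mappings constructed are infinitely differentiable away from the solution, but need not be so at the solution, and need not be gradients. We leave open whether memory improves the order of exact projection on smoother systems or on gradient systems.
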